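# Incomplete Cholesky for Elliptic Covariances Can Break Down in the Maximin Ordering and Is Stabilized by Random Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero fill-in incomplete Cholesky factorization (IC0) in the maximin ordering is used to factorize covariance matrices and posterior precision matrices of spatial fields. For elliptic covariances the exact factors are nearly sparse, but it has been open whether IC0 finds them unless the ordering and the pattern are rebuilt from supernodes. We show that it need not. Consider a Matérn prior of integer smoothness $\nu\ge2$ on the unit square, with boundary conditions. There are quasi-uniform sets of $n$ locations on which IC0 of the covariance matrix meets a negative pivot in exact arithmetic, although its pattern omits fewer than $\sqrt n$ entries. For every radius $\rho$ between the orders $\log n$ and $\sqrt n$, IC0 of the Vecchia posterior precision also breaks down, for suitable quasi-uniform locations of which a suitable subset is observed with small noise. We then prove that it is enough to randomly permute locations of similar scale. For elliptic covariances of integer order and quasi-uniform locations in any dimension, both factorizations then exist and have relative error $\epsilon$ at $\rho=O(\log(n/\epsilon))$, with high probability and simultaneously for all noise variances and missing-data patterns. For the posterior precision under the planar priors above, the amount of randomization needed in the worst case is determined up to a logarithmic factor.

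## 1 Introduction

Gaussian inference at $n$ spatial locations requires a factorization of a dense covariance or precision matrix, at cost $O(n^3)$. If the covariance is the Green's function of an elliptic operator and the locations are in maximin order (Guinness, 2018), the Cholesky factors of both matrices are exponentially close to sparse ones (Schäfer et al., 2021b). The remaining task is to compute such sparse factors.

For the prior precision, this is done by the Vecchia (1988) approximation, whose columns are computed independently and whose accuracy is well understood (Schäfer et al., 2021a; Chen et al., 2025). For the covariance matrix, and for the posterior precision given noisy data, the usual tool is IC0. It is recursive, so every discarded entry affects later columns. It is guaranteed to exist for M-matrices and for H-matrices with positive diagonal (Meijerink and van der Vorst, 1977; Manteuffel, 1980), but not for general positive definite matrices (Kershaw, 1978). It is exact on the hierarchical patterns of Jurek and Katzfuss (2022).

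None of these results covers IC0 on nearest-neighbor patterns. Schäfer et al. (2021b, Thm. 1.1) prove accuracy after grouping the locations into supernodes, coloring the supernodes, and enlarging the pattern. They recommend the plain maximin version for practice and point out that their proof does not apply to it (their Sec. 1.3.2). Schäfer et al. (2021a, Sec. 4.1) apply IC0 to the posterior precision on the strength of numerical evidence. That step is the second of the three stages of the filter update of Nag and Katzfuss (2026), and it is the one term of their error decomposition for which they have no bound.

We show that no such bound holds in general for the maximin ordering. For planar Matérn priors of integer smoothness $\nu\ge2$ with boundary conditions, adding $O(\sqrt n)$ points to a regular grid can make IC0 break down at radii of order $\sqrt n$, while the locations remain quasi-uniform (Theorem 1). The cause is a long chain of nearby locations that are eliminated one after another. We then show that a random shuffle within scales makes all such chains harmless, for every elliptic covariance of integer order and all quasi-uniform locations (Theorem 2). The factorization algorithm and the definition of the pattern are unchanged. This also gives an a priori error bound for the complete three-stage update with an elliptic prior.

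Section 2 introduces the setting and three tools. Sections 3 and 4 state the two theorems, and Section 5 concludes. All proofs are in Sections S1 and S2 of the Supplementary Material.

## 2 Methodology

### 2.1 Model and Overview

Let $\mathcal D\subset\mathbb R^d$ be a bounded Lipschitz domain, let $s>d/2$ be an integer, and let $\mathcal H$ be $H_0^s(\mathcal D)$ or $H^s(\mathcal D)$. We make two assumptions.

**(A1) Elliptic covariance.** The prior covariance $\Sigma$ is the reproducing kernel of $(\mathcal H,a)$, evaluated at $\mathbf s_1,\dots,\mathbf s_n$. Here $a$ is a symmetric bilinear form, $a(u,u)$ is equivalent to $\|u\|_{H^s}^2$, and $a(u,v)=0$ whenever $u$ and $v$ have disjoint supports.

**(A2) Quasi-uniform locations.** The $n\ge2$ locations are at least $\delta n^{-1/d}$ from each other and from $\partial\mathcal D$. Their fill distance, the largest distance from a point of $\mathcal D$ to the nearest location, is at most $\delta^{-1}n^{-1/d}$.

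The main example is the Matérn prior with boundary conditions, of smoothness $\nu=s-d/2$ and inverse range $\kappa>0$:
$$
a(u,u)=\sum_{j=0}^s\binom sj\kappa^{2(s-j)}\int_{\mathcal D}|\nabla^ju|^2. \tag{1}
$$
Unless stated otherwise, the positive constants $c,C,\gamma$ depend only on $\mathcal D$, $s$, $\delta$ and the equivalence constants in (A1), and they may change from line to line.

The posterior precision is $W=\Sigma^{-1}+D^{-1}$, where $D^{-1}\ge0$ is diagonal and vanishes at unobserved locations. It may contain the pseudo-precisions of a Laplace approximation. We measure errors by
$$
\operatorname{err}(A,B)=\|B^{-1/2}AB^{-1/2}-I\|_F .
$$
If $\operatorname{err}(A,B)\le\epsilon\le1/2$, the two Kullback–Leibler (KL) divergences between the corresponding centered Gaussian distributions sum to at most $\epsilon^2$.

**Incomplete Cholesky.** IC0 eliminates the indices of a symmetric matrix $A$ one at a time. To eliminate $k$, it first sets to zero the entries of column $k$ that lie outside the pattern, together with their transposes. It then outputs $A_{:,k}/\sqrt{A_{kk}}$ and updates the remaining entries by
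$$
A_{ij}\leftarrow A_{ij}-A_{ik}A_{jk}/A_{kk}. \tag{2}
$$
It *breaks down* if a pivot $A_{kk}$ is not positive. Covariance matrices are eliminated in the order $1,\dots,n$, and precision matrices in the order $n,\dots,1$. All arithmetic is exact.

### 2.2 Ordering and Sparsity Patterns

Write $d_{ij}=\|\mathbf s_i-\mathbf s_j\|$ and $\ell_i=\min_{j<i}d_{ij}$, with $\ell_1=\infty$. In a *maximin ordering*, each location maximizes this distance among those not yet ordered. As in Nag and Katzfuss (2026), the patterns are
$$
S_\rho=\{(j,i):j\le i,\ d_{ij}<\rho\ell_i\},\qquad S^L_\rho=\{(i,j):j\le i,\ d_{ij}<\rho\ell_j\}.
$$
Their update has three stages:

1. $\widehat U$ minimizes $\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,(\widehat U\widehat U^\top)^{-1})\big)$ on $S_\rho$, and $\widetilde W=\widehat U\widehat U^\top+D^{-1}$.
2. $\widehat V$ is the IC0 factor of $\widetilde W$ on $S_\rho$.
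3. $\widehat L$ minimizes $\|I-\widehat L\widehat V^\top\|_F$ on $S_\rho^L$.

**Shuffled orderings.** Cut a maximin ordering into $Q$ consecutive blocks, such that the first block is $\{\mathbf s_1\}$ and $\ell_i$ varies by at most a factor of $2$ in every other block. A *blocked ordering* is obtained by permuting each block, after which the $\ell_i$ and the patterns are recomputed. In a *shuffle*, these permutations are independent and uniform.

For $0<\sigma\le1$, the *$\sigma$-shuffle* uses the blocks on which $\lfloor\log_{1+\sigma}\ell_i\rfloor$ is constant. It exchanges only locations whose scales agree to within a factor of $1+\sigma$, and it has $Q\le C\sigma^{-1}\log n$.

Let $r_i$ be the smallest original value of $\ell$ in the block of $i$, with $r_1=\operatorname{diam}\mathcal D$. The maximin property and (A2) give the following facts for every blocked ordering.

- The scales satisfy $r_1\ge\dots\ge r_n\ge\delta n^{-1/d}$, and $r_i\le\ell_i\le2r_i$ for $i\ge2$.
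- The locations in the block of $i$ and in earlier blocks are at least $r_i$ apart.
- For $i\ge2$, the blocks before that of $i$ have fill distance at most $Cr_i$.

In particular, $S_\rho$ still has $O(\rho^d)$ entries per column, and $S^L_\rho$ has $O(\rho^d\log n)$ entries per row.

### 2.3 Decay of the Exact Factors

Let $W=VV^\top$ with $V$ upper triangular with positive diagonal, and let $L=V^{-\top}$.

**Proposition 1** (Screening, uniformly in the noise). *Assume (A1) and (A2). For every blocked ordering, every $D^{-1}\ge0$, and all $j<k$,*
$$
\frac{|V_{jk}|}{V_{jj}}\le C\Big(\frac{r_j}{r_k}\Big)^se^{-\gamma d_{jk}/r_k},\qquad
\frac{|L_{kj}|}{L_{kk}}\le C\Big(\frac{r_j}{r_k}\Big)^se^{-\gamma d_{jk}/r_j}=:M_{jk}.
$$

For $D^{-1}=0$, exponential decay is due to Schäfer et al. (2021b), and Schäfer et al. (2021a, Sec. 4.1) expected it to extend to the posterior. Our proof uses the subspace iteration of Kornhuber et al. (2018); see also Owhadi and Scovel (2019). We need this particular normalization because, within a block, its prefactor depends neither on $n$ nor on the noise. Both left-hand sides are at most $M_{jk}$.

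### 2.4 Propagation of Errors

**Proposition 2** (A criterion for stability). *Let $A=TT^\top$ with $T$ unit lower triangular, let $N=|T-I|$ entrywise, and let $\Gamma\ge\mathbf 1^\top(I-N)^{-1}\mathbf 1$. Let $S$ be a pattern containing the diagonal, and let $\widetilde A$ be symmetric. Suppose that all entries of $\widetilde A-A$, and all entries of $T$ outside $S$, have modulus at most $\lambda$. If $0<\lambda\Gamma^2\le1/2$, then IC0 of $\widetilde A$ on $S$, in the order $1,\dots,n$, does not break down, and its output satisfies*
$$
\operatorname{err}(\widehat T\widehat T^\top,A)\le4\lambda\Gamma^4 .
$$

No sign condition or diagonal dominance is required. The amplification is a sum over paths that respect the ordering. For our matrices, it is bounded by
$$
\Gamma=\sum_{m\ge1}\ \sum_{i_1<\dots<i_m}M_{i_1i_2}\cdots M_{i_{m-1}i_m}, \tag{3}
$$
where an empty product equals one. This quantity does not depend on $D$ or $\rho$.

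**Proposition 3** (Shuffling suppresses long paths). *Under (A2), a shuffle with $Q$ blocks satisfies $\mathbb E\,\Gamma\le n^Ce^{CQ}$.*

The reason is that $m$ given locations of a block appear in a prescribed order with probability $1/m!$. This counting device is familiar from the analysis of random greedy algorithms (Nguyen and Onak, 2008).

## 3 Breakdown in the Maximin Ordering

**Theorem 1** (IC0 can fail at very large radii). *Let $\mathcal D=(0,1)^2$, and let the prior be (1) with integer $\nu=s-1\ge2$. There are $\delta,c,C>0$, depending only on $\nu$ and $\kappa$, such that the following hold for all sufficiently large integers $q$. In both parts, the locations satisfy (A2) and consist of a regular $(2^q+1)\times(2^q+1)$ grid and at most $2^q$ further points. The ordering is any maximin ordering that starts at the center of the grid.*

*(a) For $\rho=2^{q+1}\ge\sqrt n$, there are locations for which $S_\rho^L$ omits fewer than $\sqrt n$ entries of the lower triangle, all in the last row, and IC0 of $\Sigma$ on $S^L_\rho$ breaks down.*

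*(b) Let $Cq\le\rho\le2^q$ and $0<\tau^2\le c\,4^{-q\nu}$. There are locations, and a subset of them, such that Stage 2 breaks down when exactly this subset is observed with noise variance $\tau^2$. It also breaks down for every outcome of a $\sigma$-shuffle with $\sigma\le1/\rho$.*

By Proposition 1, the exact factors in these examples are exponentially close to the patterns, so the failure is due to the recursion alone. In particular, no condition of the form $\rho\ge C\log(n/\epsilon)$ guarantees that IC0 exists in the maximin ordering under (A1) and (A2).

The construction attaches two extra points to a grid point, at an angle $\theta$ from collinearity. The three values determine the gradient of the field, but its transverse component is a difference of two terms of size $1/\theta$. Exact elimination preserves the cancellation between these terms. If the edge of the pattern separates the two points in some row, IC0 keeps only one of the terms in that row. A chain of $m$ such triples then multiplies an entry by $(c/\theta)^m$, which for a small fixed $\theta$ outweighs the exponential decay. Growth along long recurrences was identified as a source of instability by Elman (1986), in a different setting: triangular solves with incomplete LU factors of nonsymmetric problems.

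## 4 Stability after Shuffling

**Theorem 2** (IC0 is accurate in a shuffled ordering). *Assume (A1) and (A2), let $0<p<1$, and draw a shuffle with $Q$ blocks. With probability at least $1-p$, the following hold simultaneously for all diagonal $D^{-1}\ge0$, all $0<\epsilon\le1/2$, and all*
$$
\rho\ge C\big(Q+\log(n/(\epsilon p))\big). \tag{4}
$$

*(a) IC0 of $\widetilde W$ on $S_\rho$, or on any larger pattern, does not break down, and $\operatorname{err}(\widehat V\widehat V^\top,W)\le\epsilon$.*

*(b) IC0 of $\Sigma$ on $S^L_\rho$, or on any larger pattern, does not break down, and its output $B$ satisfies $\operatorname{err}(BB^\top,\Sigma)\le\epsilon$.*

*(c) If $\rho$ exceeds the bound (4) by $C\log(1+\|D^{-1}\|_2)$, then the output of Stage 3 satisfies $\operatorname{err}(\widehat L\widehat L^\top,W^{-1})\le\epsilon$.*

With $\sigma=1$ and $p=1/n$, the radius is $O(\log(n/\epsilon))$, and Stage 2 costs $O(n\log^{2d}(n/\epsilon))$. Part (a) includes the pattern of $\widehat U\widehat U^\top$, which is often used in place of $S_\rho$. Since the event does not depend on $D$, one shuffle serves all data sets and all iterations of a Laplace approximation.

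**Regular grids.** On the $(2^q+1)\times(2^q+1)$ grid, started at the center, the $\ell_i$ take only $2q+1$ values, and permuting locations with equal $\ell_i$ gives another maximin ordering (Section S2). Theorem 2 therefore applies on these grids to the maximin ordering itself, with $Q=O(\log n)$, provided that ties are broken uniformly at random.

**How much shuffling is needed.** Take $\epsilon=p=1/n$. By Theorem 2, a $\sigma$-shuffle suffices if $\sigma\rho\ge C\log n$. For the priors and radii of Theorem 1(b), it can fail with certainty if $\sigma\rho\le1$. In that setting, the worst-case threshold for $\sigma$ is thus $1/\rho$, up to a factor of order $\log n$.

## 5 Conclusions

Near-sparsity of the exact Cholesky factor does not ensure that IC0 works in the maximin ordering, even for planar Matérn priors with boundary conditions at quasi-uniform locations. For elliptic covariances of integer order, a random permutation within scales removes the problem at negligible cost.

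The examples are adversarial and their constants are not explicit, so they do not contradict the good performance reported in practice. They leave open whether breakdown can occur for $\nu\le1$, or for the variant of the ordering in Schäfer et al. (2021b), which also counts the distance to the boundary. Neither theorem covers fractional orders, such as the exponential covariance in the plane. Finally, Theorem 2(c) concerns one update with an elliptic prior. The forecast covariances at later steps of a filter need not satisfy (A1).

# Supplementary Material

## S1 Proofs of the Stability Results

Equip $\mathcal H$ with the inner product
$$
\langle u,v\rangle=a(u,v)+\sum_iD^{-1}_{ii}u(\mathbf s_i)v(\mathbf s_i)
$$
and its norm $\|\cdot\|$. Functions with disjoint supports are orthogonal.

We use the following sampling inequality. If $u\in H^s(\mathcal D)$ vanishes on a finite set with fill distance at most $Cr'$, where $r'\le\operatorname{diam}\mathcal D$, then
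$$
\|u\|_{H^j}\le C(r')^{s-j}\|u\|_{H^s},\qquad 0\le j\le s .
$$
For small $r'$, this follows from Theorem 4.1 of Arcangéli et al. (2007). For $r'$ bounded below, it is trivial and requires no zeros.

Now let $r\le r'$, and let $\chi_z$ be smooth functions with $|\nabla^j\chi_z|\le Cr^{-j}$ for $0\le j\le s$, whose supports have bounded overlap. By Leibniz's rule, $\sum_z\|\chi_zu\|_{H^s}^2\le C\sum_jr^{2(j-s)}\|u\|_{H^j}^2$. The noise part of the norm is controlled by $\sum_z\chi_z^2\le C$. Hence, for $u\in\mathcal H$ as above,
$$
\sum_z\|\chi_zu\|^2\le C(r'/r)^{2s}\|u\|^2, \tag{S1}
$$
with $C$ independent of $D$. A *bump of radius $r$ at $y$* is one such function, supported in $B(y,r)$ and equal to one at $y$.

**Lemma S1** (Localization). *Let $Z$ be a finite set with fill distance at most $Cr$, where $r\le\operatorname{diam}\mathcal D$, and let $\mathcal H_Z=\{u\in\mathcal H:u|_Z=0\}$. Let $f\in\mathcal H_Z$ be orthogonal to every $u\in\mathcal H_Z$ whose support avoids $B(y,r)$. Then for each $R>0$ there is $f^R\in\mathcal H_Z$, supported in $B(y,R)$, with $\|f-f^R\|\le Ce^{-\gamma R/r}\|f\|$.*

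*Proof.* Let $B_z$ be the closed balls of radius $\sqrt d\,r$ centered at $z\in r\mathbb Z^d$, with a subordinate smooth partition of unity $\chi_z$. Let $P_z$ be the orthogonal projection onto the functions in $\mathcal H_Z$ supported in $B_z$, and let $P=\sum_zP_z$. For $u\in\mathcal H_Z$, (S1) gives
$$
\|u\|^2=\sum_z\langle P_zu,\chi_zu\rangle\le C\langle Pu,u\rangle^{1/2}\|u\|,
$$
so that $P\succeq cI$. The balls split into a bounded number $C_0$ of disjoint families, so that $P\preceq C_0I$.

Thus $f_t=f-(I-P/C_0)^tf$ satisfies $\|f-f_t\|\le(1-c/C_0)^t\|f\|$. For $t\ge1$, $f_t$ is a polynomial of degree $t-1$ in $P$ applied to $Pf$. The function $Pf$ is supported in $B(y,Cr)$, and each application of $P$ enlarges a support by at most $Cr$. Taking $t=\lfloor cR/r\rfloor$, with $f_0=0$, proves the lemma. ∎

### Proof of Proposition 1

Let $\mathcal H_k$ consist of the functions in $\mathcal H$ that vanish at $\mathbf s_1,\dots,\mathbf s_k$. Let $\psi_k$ be the element of $\mathcal H_{k-1}$ of smallest norm with $\psi_k(\mathbf s_k)=1$, and put $\phi_k=\psi_k/\|\psi_k\|$. Then $\phi_k\perp\mathcal H_k$, and $\phi_1,\dots,\phi_n$ form an orthonormal basis of $\mathcal H_n^\perp$. Since $x^\top Wx$ is the smallest squared norm of an interpolant of $x$, we have
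$$
L_{ik}=\phi_k(\mathbf s_i),\qquad V_{kk}=1/L_{kk}=\|\psi_k\|,\qquad\langle\phi_k,u\rangle=\sum_{j\le k}V_{jk}u(\mathbf s_j).
$$

Let $\chi$ be a bump of radius $r_k/4$ at $\mathbf s_k$. By (S1), $\|\chi\phi_k\|\le C$. The function $f=\chi\phi_k-\phi_k\in\mathcal H_k$ satisfies the hypothesis of Lemma S1 with $r=r_k$. For every $R>0$, we can therefore write
$$
\phi_k=\phi_k^R+u_k^R,\qquad\operatorname{supp}\phi_k^R\subset B(\mathbf s_k,R),\qquad u_k^R\in\mathcal H_{k-1},\qquad\|u_k^R\|\le Ce^{-\gamma R/r_k}.
$$
Here $\phi_k^R=\chi\phi_k-f^R$ for $R\ge r_k$, and $\phi_k^R=0$ otherwise.

Let $j<k$ and $R=d_{jk}/2\ge r_k/2$. Let $\chi'$ be a bump of radius $r_k/4$ at $\mathbf s_j$. Among $\mathbf s_1,\dots,\mathbf s_k$, the function $\chi'\psi_j$ is nonzero only at $\mathbf s_j$, and its support is disjoint from that of $\phi_k^R$. By (S1),
$$
|V_{jk}|=|\langle u_k^R,\chi'\psi_j\rangle|\le Ce^{-\gamma R/r_k}(r_j/r_k)^sV_{jj}.
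$$
For the second bound, $\chi u_j^R$ lies in $\mathcal H_{k-1}$ and takes the value $L_{kj}$ at $\mathbf s_k$. The minimality of $\psi_k$ and (S1) give
$$
|L_{kj}|\,\|\psi_k\|\le\|\chi u_j^R\|\le C(r_j/r_k)^se^{-\gamma R/r_j}.\qquad∎
$$

### Proof of Proposition 2

Let $g=(I-N)^{-1}\mathbf 1$, and define
$$
g_i^{(k)}=1+\sum_{l<k}N_{il}g_l,\qquad\frac1{\lambda_k}=\frac1\lambda-\sum_{l<k}g_l^2 .
$$
Then $1\le g_i^{(k)}\le g_i$ and $g_k^{(k)}=g_k$. Since $\sum_lg_l^2\le\Gamma^2$, we have $\lambda\le\lambda_k\le2\lambda$ for all $k\le n+1$.

Just before step $k$, let $F$ be the current matrix of IC0 minus the exact Schur complement of $A$. The leading column of that Schur complement is $T_{k:n,k}$. We claim that
$$
|F_{ij}|\le\lambda_k\,g_i^{(k)}g_j^{(k)},\qquad i,j\ge k. \tag{S2}
$$
This holds for $k=1$. Suppose that it holds for $k$. Zeroing an entry outside $S$ replaces $F_{ik}$ by $-T_{ik}$, which preserves (S2). The pivot is
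$$
1+F_{kk}\ge1-\lambda_kg_k^2=\lambda_k/\lambda_{k+1}>0 .
$$
By (2), the new difference for $i,j>k$ is exactly
$$
F_{ij}-T_{ik}F_{jk}-T_{jk}F_{ik}+T_{ik}T_{jk}F_{kk}-\frac{(F_{ik}-T_{ik}F_{kk})(F_{jk}-T_{jk}F_{kk})}{1+F_{kk}} .
$$
The moduli of the first four terms sum to at most $\lambda_kg_i^{(k+1)}g_j^{(k+1)}$. Moreover, $|F_{ik}-T_{ik}F_{kk}|\le\lambda_kg_kg_i^{(k+1)}$. Since
$$
\lambda_k+\frac{\lambda_k^2g_k^2}{1-\lambda_kg_k^2}=\lambda_{k+1},
$$
(S2) holds for $k+1$. Hence all pivots are positive.

The matrix $\widetilde A-\widehat T\widehat T^\top$ consists of the zeroed values. By (S2), each has modulus at most $\lambda+2\lambda g_ig_j$, so that $|\widehat T\widehat T^\top-A|\le4\lambda gg^\top$ entrywise. Since $|T^{-1}|\le(I-N)^{-1}$,
$$
\operatorname{err}(\widehat T\widehat T^\top,A)=\|T^{-1}(\widehat T\widehat T^\top-A)T^{-\top}\|_F\le4\lambda\|(I-N)^{-1}g\|_2^2\le4\lambda\Gamma^4 .\qquad∎
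$$

### Proof of Proposition 3

The formula for $M_{jk}$ makes sense for any two distinct locations such that the block of $j$ is not later than that of $k$. As a function of the two locations, it does not depend on the shuffle. Write $M_{jk}=(r_j/r_k)^{s+d}M'_{jk}$. The block of $k$ is $r_k$-separated, so a volume comparison shows that, for fixed $j$, the sum of $M'_{jk}$ over this block is at most a constant $\Lambda\ge1$. Along a path, the factors $(r_j/r_k)^{s+d}$ telescope to at most $n^C$.

Consider the sequences of distinct locations that visit the blocks in order and have $m_b$ terms in block $b$. Their products of $M'$ sum to at most $n\Lambda^{m_1+\dots+m_Q}$. Each is increasing in the shuffled ordering with probability $\prod_b1/m_b!$. Therefore,
$$
\mathbb E\,\Gamma\le n^C\prod_{b=1}^Q\sum_{m\ge0}\frac{\Lambda^m}{m!}=n^Ce^{\Lambda Q}.\qquad∎
$$

### Proof of Theorem 2

Sobolev embedding gives $\|\Sigma\|_2\le Cn$ and $L_{kk}\le C$. Interpolation by disjoint bumps gives $\|\Sigma^{-1}\|_2\le n^C$. For a triangular matrix $X$ with positive diagonal, the inequality $(x-1)^2\le x^2-1-2\log x$ gives
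$$
\|X-I\|_F^2\le\operatorname{tr}(XX^\top)-n-\log\det(XX^\top). \tag{S3}
$$

We first bound the error of Stage 1, by the comparison argument of Schäfer et al. (2021a). Let $\Sigma^{-1}=UU^\top$ with $U$ upper triangular, and let $U'$ be the truncation of $U$ to $S_\rho$. Twice the KL objective at $U'$ equals $\|U^{-1}(U'-U)\|_F^2$, which is at most $n^Ce^{-2\gamma\rho}$ by Proposition 1 with $D^{-1}=0$. By optimality and (S3), the same bound holds for $\|U^{-1}\widehat U-I\|_F^2$. Thus, for every blocked ordering,
$$
\|\widetilde W-W\|_F=\|\widehat U\widehat U^\top-\Sigma^{-1}\|_F\le n^Ce^{-\gamma\rho}. \tag{S4}
$$

By Proposition 3 and Markov's inequality, $\Gamma\le n^Ce^{CQ}/p$ with probability at least $1-p$. We work on this event.

Both IC0 and $\operatorname{err}$ are compatible with positive diagonal rescaling. For (a), divide row $j$ of $V$ by $V_{jj}\ge c$ and reverse the indices. This gives a unit lower-triangular matrix $T$. By Proposition 1 and (S4), the hypotheses on the entries in Proposition 2 hold with $\lambda=n^Ce^{-\gamma\rho}$, and we may take $\Gamma$ from (3). Under (4), $\epsilon':=4\lambda\Gamma^4\le\epsilon/4$, and (a) follows. For (b), apply the same argument to $T_{kj}=L_{kj}/L_{kk}$ with $D^{-1}=0$.

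For (c), put $K=n(1+\|D^{-1}\|_2)$, so that $\|V\|_2,\|L\|_2\le K^C$. By (a) and (S3), $X=V^{-1}\widehat V$ satisfies $\|X-I\|_F\le2\epsilon'\le1/4$. By Proposition 1, the truncation $L'$ of $L$ to $S_\rho^L$ then satisfies $\|I-L'\widehat V^\top\|_F\le K^C\epsilon'$. The minimizer $\widehat L$ does at least as well. The identity
$$
V^\top\widehat L-I=V^\top(\widehat L\widehat V^\top-I)\widehat V^{-\top}+(X^{-\top}-I)
$$
gives $\|V^\top\widehat L-I\|_F\le K^C\epsilon'$. This is at most $\epsilon/3$ for the stated $\rho$, and then $\operatorname{err}(\widehat L\widehat L^\top,W^{-1})=\|V^\top\widehat L\widehat L^\top V-I\|_F\le\epsilon$. ∎

## S2 Proof of Theorem 1

In this section, $c,C,\gamma$ depend only on $s$ and $\kappa$, and not on the parameters of the construction unless we say so. The parameters are fixed in the following order: a lattice vector $v$, an angle $\theta$, an offset bound $\eta$, and finally $q$.

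### The grid and its ordering

Let $h=1/(2^q+2)$. Center the square at the origin, multiply lengths by $1/h$, and multiply the field $x$ by $h^{-\nu}$. The form (1) keeps its shape, with $\kappa$ replaced by $\kappa h$. The grid is
$$
Z=\mathbb Z^2\cap[-2^{q-1},2^{q-1}]^2 .
$$
Every other location will be a *satellite* $y=z+\ell e$, with *site* $z\in Z$, $|z|\le2^{q-2}$, unit direction $e$, and *offset* $\ell\in[\eta/10,\eta]$. A site has at most two satellites, and their directions form an obtuse angle. For small $\eta$, (A2) holds with $\delta$ depending only on $\eta$.

The maximin ordering begins with the center and then the four corners. Suppose that a square grid of spacing $H\ge2$ has been selected. The farthest points of the whole square $[-2^{q-1},2^{q-1}]^2$ are then exactly its remaining cell centers, at distance $H/\sqrt2$, until all of these have been selected. After that, they are exactly its remaining edge midpoints, at distance $H/2$, which complete the grid of spacing $H/2$.

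Hence all of $Z$ precedes all satellites, however ties are broken. This also proves the claim about regular grids in Section 4. The satellites follow in order of decreasing offset, and $\ell_i$ equals the offset.

### Conditional covariances of gradients

For a satellite $y=z+\ell e$, write $\xi_y=x(y)/\ell$. Let $J$ be the rotation by $\pi/2$.

**Lemma S2** (Gradients given the grid). *There are symmetric $2\times2$ matrices $G(k)=G(-k)$, $k\in\mathbb Z^2$, with the following properties.*

*(i) For satellites $y=z+\ell e$ and $y'=z+k+\ell'e'$, we have $|\operatorname{Cov}(\xi_y,\xi_{y'}\mid x_Z)|\le Ce^{-\gamma|k|}$.*

*(ii) For fixed $k$, this covariance tends to $e^\top G(k)e'$ as $(\eta,h)\to0$, uniformly in $z,e,e'$.*

*(iii) $G(Jk)=JG(k)J^\top$, $G(0)$ is a positive multiple of $I$, and $G(k)\ne0$ for infinitely many $k$.*

*Proof.* Conditional covariances given $x_Z$ are inner products of Riesz representers in $(\mathcal H_Z,a)$. By the sampling inequality, $a$ controls the rescaled $H^s$ norm on $\mathcal H_Z$. Since $s\ge3$, it also controls the local $C^{1,1/2}$ norm. The functional $u\mapsto u(y)/\ell$ is therefore uniformly bounded on $\mathcal H_Z$, and it differs from $u\mapsto\partial_eu(z)$ by $O(\ell^{1/2})$ in norm. Applying Lemma S1 to its representer, with $R=|y-y'|/2$, gives (i).

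For (ii), let $\varphi$ be a linear combination of first derivatives at $z$ and $z+k$. Its conditional variance is
$$
\sup_{u\in\mathcal H_Z}\{2\varphi(u)-a(u,u)\}.
$$
By Lemma S1, restricting to functions supported in $B(z,R)$ changes this supremum by an amount that tends to zero as $R\to\infty$, uniformly in $h$. For fixed $R$, the form converges to $\int|\nabla^su|^2$ as $h\to0$, uniformly on bounded subsets of $H_0^s(B(z,R))$. The variance therefore converges to the supremum for this limiting form over all $u\in H^s(\mathbb R^2)$ that vanish on $\mathbb Z^2$, among which the compactly supported functions are dense.

In Fourier variables, the constraint reads $\sum_{j\in2\pi\mathbb Z^2}\widehat u(t+j)=0$ for almost all $t\in[-\pi,\pi]^2$. Under this constraint, the sequence $(\nabla u(k))_k$ has Fourier series $\mathrm i\sum_jj\,\widehat u(t+j)$. For fixed $t$ and $b\in\mathbb C^2$, the squared dual norm of $\sum_j(b^\top j)\widehat u(t+j)$ under the constraint is $\min_\mu\sum_j|b^\top j-\mu|^2|t+j|^{-2s}$. Evaluating this minimum and polarizing gives (ii), with
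$$
G(k)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}e^{\mathrm ik\cdot t}F(t)\,dt,\qquad F=T_2-\frac{T_1T_1^\top}{T_0},\qquad T_r(t)=\sum_{j\in2\pi\mathbb Z^2}\frac{j^{\otimes r}}{|t+j|^{2s}} .
$$
The matrix $F(t)$ is real, symmetric, even in $t$, and positive definite for $t\neq0$. It satisfies $F(Jt)=JF(t)J^\top$. This gives the stated symmetries and the form of $G(0)$.

Suppose that $G$ had finite support. Then $f(w)=F_{11}(w,0)$ would be an even trigonometric polynomial. The scalar series
$$
t_r(w)=\sum_jj_1^r\big((w+j_1)^2+j_2^2\big)^{-s},\qquad r=0,1,2,
$$
are meromorphic, so $f=t_2-t_1^2/t_0$ on $\mathbb C$. At $w=2\pi\mathrm iN$, with $N\ge1$ an integer, the only singular terms are the two equal terms $j=(0,\pm2\pi N)$ of $t_0$. Thus $t_0$ has a pole there, whereas $t_1$ and $t_2$ are regular. With $j_N=(0,2\pi N)$,
$$
|f(2\pi\mathrm iN)|=|t_2(2\pi\mathrm iN)|\le\sum_{j_1\ne0}\frac{|j_1|}{|j+j_N|^s}\,\frac{|j_1|}{|j-j_N|^s}.
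$$
The right-hand side is the inner product of two diverging translates of a square-summable sequence, so it tends to zero as $N\to\infty$. An even trigonometric polynomial with this property vanishes identically, which contradicts $F_{11}>0$. ∎

### Weakly coupled paths

Rescale the field by a constant so that $G(0)=I$. For a large $K_0\ge4$, let $v$ maximize $\|G(k)\|_2e^{\gamma|k|/2}$ over $|k|\ge K_0$, and put $\omega=\|G(v)\|_2$. By Lemma S2, the maximum exists, $\omega>0$, and $\omega\to0$ as $K_0\to\infty$. By maximality, the square lattice $\mathcal L=\mathbb Zv+\mathbb ZJv$ satisfies
$$
\sum_{k\in\mathcal L\setminus\{0\}}\|G(k)\|_2\le C\omega .
$$
Fix $K_0$ so that $\omega$ is sufficiently small.

Choose rotation matrices $O_0,O_1$ such that all entries of $O_0^\top G(v)O_1$ and $O_0^\top G(Jv)O_1$ have modulus at least $c\omega$, and such that the first columns of $O_0$ and $O_1$ have inner product at least $c|v|$ with $v$. To see that this is possible, normalize these ten quantities by $\omega$ or $|v|$. Each is a bounded, nonzero trigonometric polynomial in the two rotation angles. The maximum modulus of their product is therefore positive, and by compactness it is bounded below uniformly in $G(v)/\omega$ and $v/|v|$. The two signs are fixed by replacing $O_i$ with $-O_i$.

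A *path* is a sequence of distinct sites $z_0,z_1,\dots$ in $\mathcal L$ with steps $\pm v$ or $\pm Jv$. Let $e_j,f_j$ be the columns of $O_{j\bmod2}$. Site $z_j$ carries a satellite $a_j$ and possibly a second one, $b_j$:
$$
a_j=z_j+\alpha_je_j,\qquad b_j=z_j+\beta_j(-\cos\theta\,e_j+\sin\theta\,f_j),\qquad\beta_j<\alpha_j .
$$
Define new variables by
$$
\zeta_j=\xi_{a_j},\qquad\zeta_j'=(\xi_{b_j}+\cos\theta\,\xi_{a_j})/\sin\theta. \tag{S5}
$$
Given $x_Z$, they approximate the derivatives along $e_j$ and $f_j$, up to additive constants.

Fix a sufficiently small $\theta$, with $\theta\le c_0\omega^3$ for a small constant $c_0$. By Lemma S2 and dominated convergence, the following holds for sufficiently small $\eta$ and $h$, regardless of the length of the path. The covariance matrix of the variables (S5) given $x_Z$ is $I+E$, where
$$
\|E\|_\infty\le C\omega,\quad\text{and every entry between consecutive sites has modulus at least }c\omega. \tag{S6}
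$$
Here $\|\cdot\|_\infty$ is the largest absolute row sum. The inverse $(I+E)^{-1}=I-E+O(\omega^2)$ has the same property.

**Lemma S3** (Elimination preserves the couplings). *Let $I+E$ be symmetric and satisfy (S6). Eliminate any of its variables by (2), possibly zeroing off-diagonal entries of the pivot columns and adding nonnegative numbers to the pivots. Then the entries among the remaining variables change by $O(\omega^2)$ in total.*

*Proof.* Perform the same eliminations exactly on $I-|E|$, and write the current matrix as $I-\bar E$. By induction, $\bar E$ bounds the current $|E|$, and each update in the actual process has modulus at most the corresponding increment $\bar E_{ik}\bar E_{jk}/(1-\bar E_{kk})$. By the Neumann series for a Schur complement, the increments sum to at most $\sum_{r\ge2}|E|^r$ entrywise. ∎

In both parts of the theorem, we take $m=\lfloor\eta\rho/(4|v|)\rfloor$, which tends to infinity with $q$.

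### Proof of part (a)

**Locations.** Use a path that goes out and returns halfway:
$$
z_j=jv\quad(0\le j\le2m),\qquad z_j=(4m+1-j)v+Jv\quad(2m<j\le3m).
$$
The sites with $j\le2m$ carry only $a_j$. Take $\alpha_0=\eta/10$ and
$$
4m|v|\ge\rho\alpha_1>\dots>\rho\alpha_{2m}\ge3m|v| .
$$
The sites with $j>2m$ carry both satellites, and $\rho\alpha_j=|z_j-a_0|$. These distances decrease with $j$ and lie between $m|v|$ and $3m|v|$.

For large $m$ and small $\theta$, the direction of $a_j$ has a positive component along $z_j-a_0$, and that of $b_j$ has a negative one, both bounded away from zero. We can therefore take $\beta_j$ just below $\alpha_j$, and above the next offset, such that
$$
|a_j-a_0|>\rho\alpha_j,\qquad|b_j-a_0|<\rho\beta_j\qquad(j>2m).
$$

After the grid, the elimination order is
$$
a_1,\dots,a_{2m},\ a_{2m+1},b_{2m+1},\dots,a_{3m},b_{3m},\ a_0 .
$$
The columns of the grid points are full, because $\rho$ exceeds the diameter of the grid. So are the columns of $a_1,\dots,a_{2m}$. The satellites on the return leg are within $(m-1)|v|+1$ of each other. Hence the only omitted entries are the $m<\sqrt n$ pairs $(a_0,a_j)$ with $j>2m$. In particular, all entries computed outside the row of $a_0$ are exact conditional covariances.

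**Growth.** Work in the variables $\xi$. Put $y_j=a_j$ for $1\le j\le2m$ and $y_j=b_j$ for $j>2m$. We decide successively whether to keep $y_j$ as a location or to delete it. Deleting it skips its elimination step and changes neither the order nor the pattern of the other locations.

Let $g_j$ be the entry $(a_0,y_j)$ when $y_j$ is reached. By (S6), $|g_1|\ge c\omega$. Eliminating $a_{j+1}$ on the return leg does not change the row of $a_0$, because that entry is zeroed. Hence the two choices for $y_j$ lead to values of $g_{j+1}$ that differ by $g_j\pi_j$, where
$$
\pi_j=\frac{\operatorname{Cov}(\xi_{y_j},\xi_{y_{j+1}}\mid\text{locations before }y_j)}{\operatorname{Var}(\xi_{y_j}\mid\text{locations before }y_j)} .
$$
One of the choices gives $|g_{j+1}|\ge|\pi_jg_j|/2$, and we make that choice.

We have $\xi_{b_j}=-\cos\theta\,\zeta_j+\sin\theta\,\zeta_j'$. By (S6) and Lemma S3, $|\pi_j|\ge c\omega$ for $j\le2m$. For $j>2m$, the variable $\zeta_j$ is among those conditioned on. The denominator of $\pi_j$ is then $(1+O(\omega))\sin^2\theta$, and its numerator has modulus at least $c\omega\sin\theta$. Thus $|\pi_j|\ge c\omega/\theta$, and
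$$
|g_{3m}|\ge(c\omega)^{3m}\theta^{-(m-1)}\ge\theta\,4^m .
$$

Keep $y_{3m}$. The diagonal entry of $a_0$ is at most $2$ after the grid has been eliminated, and it never increases. The pivot of $y_{3m}$ is at most $2$, so its elimination subtracts at least $g_{3m}^2/2$ from that entry. For large $q$, the last pivot is negative. ∎

### Proof of part (b)

**Locations.** Use the straight path $z_j=jv$, $0\le j<2m$. The sites with $j<m$ carry only $a_j$, and the others carry both satellites. List the satellites as
$$
a_0,\dots,a_{m-1},\ b_m,a_m,\dots,b_{2m-1},a_{2m-1}. \tag{S7}
$$
Let their radii, that is, $\rho$ times their offsets, start at $(m/2-1/4)|v|$ and increase in steps of $|v|/2$. Thus
$$
\rho\alpha_j=\Big(\frac{m+j}2-\frac14\Big)|v|\quad(j<m),\qquad\rho\beta_j=\Big(j-\frac14\Big)|v|,\quad\rho\alpha_j=\Big(j+\frac14\Big)|v|\quad(j\ge m).
$$

Stage 2 eliminates the satellites first, in the order (S7). Consecutive offsets have ratio at least $1+1/(4m)>1+1/\rho$. A $\sigma$-shuffle with $\sigma\le1/\rho$ therefore permutes only grid points, and it does not change the columns of $\widehat U$ that belong to satellites.

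Every radius is at distance $|v|/4\ge1$ from the nearest multiple of $|v|$. Writing $o=z_0$ for the grid point at the origin, the pattern has the following properties.

1. The column of every $a_j$ contains $o$, and it contains $a_{j+1}$ if $j<2m-1$. No column of a $b_j$ contains $o$.
2. For $j<m$, the column of $a_j$ contains either all or none of the satellites of any later site.
3. For $j\ge m$, the columns of $b_j$ and $a_j$ contain all satellites not yet eliminated.

**The satellite block.** The block of $\Sigma^{-1}$ indexed by the satellites is the inverse of their covariance matrix given $x_Z$. In the variables (S5), it therefore satisfies (S6). By (S4), so does the corresponding block of $\widehat U\widehat U^\top$, provided that $\rho\ge Cq$ with $C$ large in terms of the parameters already fixed.

Only satellites $a_j$ will be observed. Observing $a_j$ adds a number $w_j$ to the diagonal entry of $\zeta_j$, where $w_j$ is a constant multiple of $\alpha_j^2h^{2\nu}/\tau^2$. We choose the constant in the bound on $\tau^2$, depending on $\eta$, so that $w_j\ge1$.

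On the satellite block, IC0 commutes with the change of variables (S5). Indeed, by properties 2 and 3, entries are zeroed only in the columns of single satellites, and only for whole sites. Eliminating $\xi_{b_j}$ with $\xi_{a_j}$ held fixed is the same as eliminating $\zeta_j'$ with $\zeta_j$ held fixed. Hence Lemma S3 applies, whichever satellites are observed.

When $a_j$ is reached, let $P_j$ be its diagonal entry without its own noise term, and let $\pi_j$ be the entry $(a_j,a_{j+1})$, both in the variables $\xi$. Then $P_j=1+O(\omega)$, and $|\pi_j|\ge c\omega$ if $j+1<m$. If $j+1\ge m$, then $b_{j+1}$ is still present. Writing $A$ for the current matrix in the variables (S5), we obtain
$$
\pi_j=A(\zeta_j,\zeta_{j+1})+\cot\theta\;A(\zeta_j,\zeta_{j+1}'),\qquad\text{so that}\qquad|\pi_j|\ge c\omega/\theta .
$$

**Growth.** Let $g_j$ be the entry $(o,a_j)$ when $a_j$ is reached, in the variables $x(o)$ and $\xi$. To bound $g_0$, take a fixed smooth function that equals one on $B(o,1/4)$ and vanishes outside $B(o,1/2)$. It interpolates the indicator vector of $\{o,a_0\}$, whose $\Sigma^{-1}$-norm is therefore at most $C$. Since $(\Sigma^{-1})_{a_0a_0}=(1+O(\omega))\alpha_0^{-2}$, the Cauchy–Schwarz inequality gives
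$$
(\Sigma^{-1})_{oa_0}=-(1+O(\omega))\alpha_0^{-2}+O(\alpha_0^{-1}),\qquad(\Sigma^{-1})_{oo}\le C\eta^{-2}.
$$
Together with (S4), this shows that $|g_0|\ge1$ and $\widetilde W_{oo}\le C\eta^{-2}$.

By property 1, eliminating a satellite $b_j$ does not change the row of $o$. Hence
$$
g_{j+1}=X_j-\frac{g_j\pi_j}{P_j+w_j\mathbb 1\{a_j\text{ is observed}\}},
$$
where $X_j$, $g_j$, $\pi_j$ and $P_j$ depend only on which of $a_0,\dots,a_{j-1}$ are observed. Since $P_j=1+O(\omega)$ and $w_j\ge1$, the two possible values of $g_{j+1}$ differ by at least $|g_j\pi_j|/3$. We decide successively whether to observe $a_j$, so that $|g_{j+1}|\ge|g_j\pi_j|/6$. This gives
$$
|g_{2m-1}|\ge(c\omega)^{2m}\theta^{-m}\ge4^m .
$$

Leave $a_{2m-1}$ unobserved. Its elimination subtracts at least $16^m/2$ from the diagonal entry of $o$, which was at most $C\eta^{-2}$. For large $q$, that entry becomes negative, and later steps with positive pivots cannot increase it. Stage 2 therefore breaks down no later than at $o$.

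The choices above involve only the satellite columns of $\widehat U$, and (S4) holds for every blocked ordering. The same observed subset therefore works for every way of breaking ties and for every outcome of a $\sigma$-shuffle with $\sigma\le1/\rho$. ∎
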